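# Online Selection of Diverse Results from a Slightly Longer Stream

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A service that builds a summary from a stream must accept or decline each item on arrival, and wants the accepted items to cover every feature well. On stochastic input, the best known algorithms fall short of the offline optimum by about the square root of the budget. We ask what happens if the online algorithm may read $1+\epsilon$ times as many items as its offline competitor.

We show that the dependence on the budget disappears. Suppose each item has at most $d$ of the $n$ features. With probability $1-\delta$, our algorithm covers every feature to within $O\big(\frac{\sqrt d}{\epsilon}\log\frac{n}{\epsilon\delta}\big)$ items of the optimal level. The bound does not depend on the budget, the length of the stream, or the input distribution, which is unknown. It also holds for random-order input and for any quasi-concave measure of diversity. A shortfall of $\Omega(\sqrt d/\epsilon)$ is unavoidable even for a known distribution, so the bound is optimal up to the logarithm. The main tool is a rule that slightly shortens the steps of any bounded mean-zero random walk, symmetric or not, and makes a Gaussian distribution exactly stationary.

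**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Result Diversity, Online Algorithm, Resource Augmentation, Discrepancy

## 1. INTRODUCTION

A news digest should be varied in subject, region, language and format, all at once. Panigrahi, Das Sarma, Aggarwal and Tomkins [16] modeled this task as an online problem. Items carrying sets of features arrive independently from an unknown distribution. An algorithm may keep $B$ of them, and is judged by the feature that it covers worst. They obtained nearly half of the optimum when the optimum is at least logarithmic in the number of features.

General methods for online resource allocation have since raised the ratio to $1-o(1)$ [2, 6, 9]. These methods leave an additive shortfall of order $\sqrt B$, up to logarithmic factors. This is the size of ordinary sampling noise, and in the worst case it cannot be avoided.

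That comparison gives the online and offline selectors the same number of candidates. For a news feed, however, candidates are the cheap resource. The experiments of [16] keep about twenty thousand items out of a million, and use only eighteen features. An operator who cannot enlarge the summary can easily let the stream run a little longer. This suggests our question.

> *How close to the offline optimum can an online selector get if it has the same budget but reads a slightly longer stream?*

It is not clear that extra items should help. When the budget is the binding constraint, the optimum need not increase with the length of the stream, so there is no surplus to absorb the noise. The extra items must be used to cancel it. This is delicate because features come bundled: an item that repairs one deficit disturbs other features. There may also be exponentially many kinds of items, most of which never appear twice.

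**Our Contributions.** Let $n$ be the number of features and $d$ the largest number of features on one item. If items are classified along several axes, with one value per axis, then $d$ is the number of axes.

1. We give an online algorithm that uses a stream longer by a factor $1+\epsilon$ and has shortfall $O\big(\frac{\sqrt d}{\epsilon}\log\frac{n}{\epsilon\delta}\big)$ with probability $1-\delta$ (Theorem 3). It needs no knowledge of the distribution or the optimum, and no assumption of non-degeneracy.

2. We prove a lower bound of $\Omega(\min\{\sqrt B,\sqrt d/\epsilon\})$ (Theorem 1). Together with [6], this determines the trade-off between extra items and shortfall, up to logarithmic factors, for all $0\le\epsilon\le1$.

3. We show that the dependence on $d$ survives much longer streams. A constant shortfall requires a stream that is longer by a factor exponential in $d$ (Theorem 2).

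## 2. DIVERSIFICATION FUNCTIONS AND BENCHMARKS

We write an item as a vector $a\in\{0,1\}^{n+1}$. For $1\le i\le n$, the coordinate $a(i)$ indicates feature $i$, and at most $d$ of these coordinates equal 1. The extra coordinate $a(0)=1$ counts items. The *coverage vector* of a selection $S$ is $C=\sum_{a\in S}a$, and the budget requires $C(0)\le B$.

A *diversification function* is an upper semicontinuous function $D:\mathbb R_+^{n+1}\to\mathbb R\cup\{-\infty\}$ that is quasi-concave, meaning that every set $\{y:D(y)\ge v\}$ is convex. The main example is the minimum fractional coverage
$$D_{\min}(C)=\min_{1\le i\le n}C(i)/T_i ,$$
where $T_i>0$ is the target for feature $i$. Other examples are the functions $\sum_i (C(i)/T_i)^\alpha$ of [16] for $0<\alpha\le1$, and the total coverage of the $k$ least covered features.

The online algorithm sees $M$ items. In the *i.i.d. model* they are independent draws from a distribution $p$. In the *random-order model* they are a uniformly random permutation of an arbitrary multiset, and $p$ denotes the empirical distribution of that multiset.

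The benchmark is the fractional optimum for $m$ items:
$$\mathrm{OPT}_m=\max\Big\{D(y):\ y=m\sum_a p_a u_a\,a,\quad 0\le u_a\le1,\quad y(0)\le B\Big\}. \tag{1}$$
For concave $D$, this is at least the expected offline optimum on the first $m$ items. To see this, let $mp_au_a$ be the expected number of copies of $a$ in an optimal offline selection, and apply Jensen's inequality. For $D_{\min}$ we write $c_{\rm OPT}$ for $\mathrm{OPT}_m$.

We first state what cannot be achieved. Consider an i.i.d. instance with equal targets and budget $2b$. We say that it has *gap $\Delta$ at length $M$* if:

- the fractional optimum for $m$ items has minimum coverage $b$;
- with probability at least $9/10$, some feasible selection from the first $m$ items has minimum coverage $b$;
- every online algorithm on $M$ items, even a randomized one that knows $p$, has minimum coverage at most $b-\Delta$ with probability at least $9/10$.

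**THEOREM 1.** *There are absolute constants $c,d_0>0$ such that the following holds for all integers $d,B_0\ge d_0$ and all $\epsilon\in[0,1]$. Some instance with at most $d$ features per item, $n\le2d$, and budget at most $B_0$ has gap $c\min\{\sqrt{B_0},\sqrt d/\epsilon\}$ at length $\lceil(1+\epsilon)m\rceil$.*

At $\epsilon=0$ the minimum is $\sqrt{B_0}$. Some extra items are therefore necessary if the shortfall is to be independent of the budget.

**THEOREM 2.** *There are absolute constants $c,d_0>0$ such that the following holds for all integers $\lambda\ge2$ and $d\ge d_0\ln\lambda$. Some instance with $d$ features per item and $n=2d$ has gap $c\sqrt{d/\ln\lambda}$ at length $\lambda m$.*

Both theorems are proved in Section 5.

## 3. PROBLEM FORMULATION

We study the following version of the DIVERSIFIER problem of [16].

> The algorithm is given $D$, $d$, positive integers $B$ and $m$, and $\epsilon,\delta\in(0,1]$. It does not know $p$. It sees $M=\lceil(1+\epsilon)m\rceil$ items in the i.i.d. or random-order model, and irrevocably accepts or declines each on arrival. It may accept at most $B$ items, and is compared with $\mathrm{OPT}_m$.

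**Main Result.**

**THEOREM 3.** *There is a randomized online algorithm that never exceeds the budget and has the following guarantee. With probability at least $1-\delta$, its coverage vector $C$ satisfies $\|C-y\|_\infty\le\Delta$ for some $y$ with $D(y)\ge\mathrm{OPT}_m$, where*
$$\Delta=O\Big(\frac{\sqrt d}{\epsilon}\,\ln\frac{2n}{\epsilon\delta}\Big)$$
*and the implied constant is absolute. In particular, for $D_{\min}$,*
$$C(i)\ \ge\ c_{\rm OPT}\,T_i-\Delta\qquad\text{for every feature } i .$$

For $D_{\min}$, the main work per item consists of one linear program, one Carathéodory decomposition, and one monotone equation in one variable. We assume exact real arithmetic.

**Our Techniques.** Suppose first that $p$ is known. Let $(u,y)$ solve (1), and take each arriving item $a$ to the fractional extent $u_a$. The deviation from the plan is then a random walk with mean-zero steps $x=u_aa-y/m$. A longer stream lets us take only a fraction $w\approx1-\epsilon$ of each step. We would like to choose $w$ so that the walk does not spread.

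If $x$ and $-x$ were equally likely, a Metropolis rule would keep a chosen density $\pi$ stationary. Our steps have no such symmetry. Approximate stationarity is not enough either, since errors could accumulate over an arbitrarily long stream.

We choose $w$ so that a step in direction $x$ turns $\pi$ into exactly $\pi-\langle\nabla g,x\rangle$, for a function $g$ slightly below $\pi$. This expression is *linear* in $x$, so it averages to $\pi$ under any mean-zero distribution. The same $g$ must serve all the steps being averaged. By Carathéodory's theorem, it is enough to average $n+2$ steps at a time. Hence neither the number of kinds of items nor the length of the stream enters the bound.

When $p$ is unknown, we plan afresh on all the items seen so far, including the current one, as in [11]. Given the multiset of these items, the current one is a uniformly random member. Its step therefore has mean exactly zero, and stationarity survives. A second use of the same walk, in the analysis only, shows that the plans are good.

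## 4. THE DIVERSIFICATION ALGORITHM

Fix the parameters
$$N=n+1,\qquad R=\sqrt{d+1},\qquad \gamma=\frac{\epsilon}{50},\qquad L=\ln\frac{7N}{\gamma^4\delta},\qquad \beta=Ne^{-L}=\frac{\gamma^4\delta}{7}.$$
Every item has Euclidean norm at most $R$, and $(1+\epsilon)m\le M\le2m$.

**The balancing rule.** The rule has a parameter $\zeta\in(0,1]$. Put $\sigma_\zeta=3R\sqrt L/\zeta$, and let $\pi_\zeta$ be the density of $\mathcal N(0,\sigma_\zeta^2I_N)$. The input consists of:

- a finitely supported mean-zero distribution $\nu$ on vectors of norm at most $2R$;
- a state $s\in\mathbb R^N$;
- a step $x$ in the support of $\nu$.

The mean-zero distributions on the support of $\nu$ form a polytope, defined by nonnegativity and $N+1$ equations. Its vertices have at most $N+1$ atoms each. Write $\nu=\sum_cq_c\nu_c$ as a convex combination of vertices, in a way that depends only on $\nu$. Draw $c$ with probability $q_c\nu_c(x)/\nu(x)$, and define
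$$h(v)=\max_{x'\in\operatorname{supp}\nu_c}\frac{|\langle v,x'\rangle|}{\sigma_\zeta^2},\qquad g(v)=\frac{\pi_\zeta(v)}{1+\zeta+h(v)} .$$
The rule returns the number $w$ that solves
$$\int_0^w\pi_\zeta(s+rx)\,dr=g(s+wx). \tag{2}$$

**The algorithm.** For $1\le t\le M$, let
$$\gamma_t=\gamma\sqrt{M/t},\qquad \kappa_t=\max\{0,1-8\gamma_t\},\qquad e_t=\frac{12RL}{\gamma_t}.$$
Here $\kappa_t$ is the planned pace at time $t$, and $e_t$ is the error allowed in the plan. Since $\sum_{t\le M}t^{-1/2}\le2\sqrt M$,
$$\sum_{t\le M}(1-\kappa_t)\le16\gamma M,\qquad \sum_{t\le M}\frac{e_t}{t}\le\frac{24RL}{\gamma}. \tag{3}$$

Let $\phi$ equal 1 on $[0,(1-\gamma)m]$, equal 0 on $[(1+\gamma)m,\infty)$, and be linear in between. Its integral is $m$.

Draw an initial state $G_0\sim\pi_\gamma$ and set the *progress* $P_0=0$. When item $a_t$ arrives, do the following.

1. *Plan.* Solve the program in Figure 1, breaking ties in a way that depends only on the multiset $\{a_1,\dots,a_t\}$. Call the solution $(\theta_t,y_t)$, and put $z_t=\frac1t\sum_{j\le t}\theta_t(a_j)a_j$.

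2. *Balance.* Let $\nu_t$ be the distribution of $\theta_t(a_j)a_j-z_t$ for a uniformly random $j\le t$. Let $x_t=\theta_t(a_t)a_t-z_t$. Apply the balancing rule with parameter $\gamma$ to $(\nu_t,G_{t-1},x_t)$, obtaining $w_t$. Set
$$G_t=G_{t-1}+w_tx_t,\qquad P_t=P_{t-1}+\kappa_tw_t .$$

3. *Round.* Let $f_t=\phi(P_{t-1})\,w_t\,\theta_t(a_t)$. Round it to $I_t\in\{0,1\}$ by the procedure of Lemma 5. Accept $a_t$ if $I_t=1$ and fewer than $B$ items have been accepted.

$$\begin{aligned}
\text{maximize}\quad & D(y)\\
\text{subject to}\quad & \Big\|\sum_{j\le t}\theta(a_j)\,a_j-\frac{\kappa_t\,t}{m}\,y\Big\|_\infty\le e_t,\\
& y\in[0,m]^N,\qquad y(0)\le B,\\
& 0\le\theta(a)\le1\quad\text{for each distinct } a \text{ among } a_1,\dots,a_t .
\end{aligned}$$

**Figure 1: The plan at time $t$. The zero solution is always feasible.**

Steps 1 and 2 run to the end of the stream and never look at the outcome of Step 3.

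**Analysis.** All our bounds in the maximum norm use the following fact.

**FACT 1.** *The function $\Psi(v)=\sum_{i=0}^n\exp(v(i)^2/4)$ is convex, and $\|v\|_\infty>2\sqrt L$ implies $\Psi(v)>e^L$. A standard Gaussian vector $Y\in\mathbb R^N$ has $\mathbb E\Psi(Y)=\sqrt2N$. Hence $\Pr[\|Y\|_\infty>2\sqrt L]\le\sqrt2\beta$.*

The first lemma is the core of the proof.

**LEMMA 1.** *Equation (2) has a unique solution, which lies in $[0,1]$. Suppose the rule is applied to an independent state $G\sim\pi_\zeta$ and step $X\sim\nu$. Then*
$$G+wX\sim\pi_\zeta\qquad\text{and}\qquad\Pr[w<1-5\zeta]\le3\beta .$$

PROOF. Write $\pi=\pi_\zeta$, $\sigma=\sigma_\zeta$ and $\alpha=1/(1+\zeta+h)$, so that $g=\alpha\pi$. Note that $4R^2/\sigma^2=4\zeta^2/(9L)\le\zeta$.

Fix $c$, a step $x\in\operatorname{supp}\nu_c$, and a state $s$. Let primes denote derivatives along $r\mapsto s+rx$. The definition of $h$ gives $|(\ln\pi)'|\le h$. Also, $h$ is $\zeta$-Lipschitz in $r$.

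*Existence and uniqueness.* For almost every $r$,
$$g'/\pi=\alpha'+\alpha(\ln\pi)'\le\alpha^2\zeta+\alpha h<1 .$$
Define
$$F(r)=\int_0^r\pi(s+r'x)\,dr',\qquad \tilde F(r)=F(r)-g(s+rx).$$
Then $\tilde F$ is locally Lipschitz and strictly increasing, and (2) reads $\tilde F(w)=0$. Clearly $\tilde F(0)<0$.

Put $v=s+x$ and $\eta=\zeta+h(v)$. For $r\in[0,1]$,
$$\frac{\pi(v-rx)}{\pi(v)}=\exp\Big(\frac{r\langle v,x\rangle}{\sigma^2}-\frac{r^2\|x\|_2^2}{2\sigma^2}\Big)\ge e^{-r\eta}.$$
Therefore
$$F(1)\ge\pi(v)\,\frac{1-e^{-\eta}}{\eta}\ge\frac{\pi(v)}{1+\eta}=g(v).$$
So $\tilde F(1)\ge0$, and there is a unique root, which lies in $[0,1]$.

*Stationarity.* Let $x\ne0$. By (2), the rule moves the point $s+rx$ to $s+T(r)x$, where $\tilde F(T(r))=F(r)$. The increasing functions $F$ and $\tilde F$ have the same limits at $\pm\infty$, because $0\le g\le\pi$. Hence $T=\tilde F^{-1}\circ F$ carries the measure with density $F'=\pi$ to the measure with density $\tilde F'=\pi-g'$.

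This holds on every line parallel to $x$. The function $g$ is locally Lipschitz on $\mathbb R^N$, and so is differentiable almost everywhere. By Fubini's theorem, $G+wx$ has density
$$\pi-\langle\nabla g,x\rangle .$$
This formula is also correct for $x=0$.

Now let the step be random. Given $c$, it has distribution $\nu_c$ and is independent of $G$, and the function $g$ is fixed. Since $\nu_c$ has mean zero, the conditional density of $G+wX$ is $\pi$.

*Length of the step.* Suppose $h(s)\le\zeta$. Then $h\le2\zeta$ on the segment from $s$ to $s+x$. So the left side of (2) is at most $we^{2\zeta}\pi(s+wx)$, and the right side is at least $\pi(s+wx)/(1+3\zeta)$. This gives $w\ge e^{-5\zeta}\ge1-5\zeta$.

Given $c$, the variable $h(G)$ is the largest absolute value of at most $N+1$ centered Gaussians, each of variance at most $4\zeta^2/(9L)$. Thus $\Pr[h(G)>\zeta]\le2(N+1)e^{-L}\le3\beta$. □

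Suppose that $w_1,\dots,w_t\in[0,1]$ each satisfy the probability bound of Lemma 1, with arbitrary dependence among them. Markov's inequality, applied to the number of $j$ with $w_j<1-5\zeta$, gives
$$\Pr\Big[\sum_{j\le t}w_j<(1-6\zeta)t\Big]\le\frac{3\beta}{\zeta}. \tag{4}$$

The next lemma shows that replanning does not disturb the walk.

**LEMMA 2.** *Every $G_t$ has density $\pi_\gamma$. Moreover, $P_M\ge(1+\gamma)m$ with probability at least $1-3\beta/\gamma$.*

PROOF. Let $A_t$ be the multiset of the first $t$ items. We show by induction that $G_t$ has density $\pi_\gamma$ *conditionally on $A_t$*. This holds for $t=0$.

In both input models the stream is exchangeable. So, given $A_{t-1}$, the order of the first $t-1$ items is independent of $a_t$. Hence $G_{t-1}$ has density $\pi_\gamma$ given $(A_{t-1},a_t)$, or equivalently given $(A_t,a_t)$.

Given $A_t$, the plan and $\nu_t$ are fixed, and $a_t$ is a uniformly random member of $A_t$. Thus $G_{t-1}$ and $x_t$ are conditionally independent, with distributions $\pi_\gamma$ and $\nu_t$. The distribution $\nu_t$ has mean zero, and its atoms have norm at most $2R$. Lemma 1 completes the induction, and also gives $\Pr[w_t<1-5\gamma]\le3\beta$.

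By (3) and (4), with probability at least $1-3\beta/\gamma$,
$$P_M\ge\sum_tw_t-\sum_t(1-\kappa_t)\ge(1-22\gamma)(1+\epsilon)m\ge(1+\gamma)m .$$
The last step uses $\epsilon=50\gamma\le1$. □

We now show that every plan is as good as the benchmark.

**LEMMA 3.** *With probability at least $1-6\beta/\gamma^4$, we have $D(y_t)\ge\mathrm{OPT}_m$ for all $t\le M$.*

PROOF. Let $(u^*,y^*)$ solve (1). Then $y^*\in[0,m]^N$ and $y^*(0)\le B$. It suffices to find, for each $t$, a $\theta$ such that $(\theta,y^*)$ is feasible in Figure 1.

Put $x^*(a)=u_a^*a-y^*/m$. Under $p$, this vector has mean zero and norm at most $2R$. Let $k_a(t)$ be the number of copies of $a$ among the first $t$ items.

Call $\tau=\lceil i\gamma^2M\rceil$ a *checkpoint* if $i$ is an integer with $64\le i\le\gamma^{-2}$. At a checkpoint, $\gamma\le\gamma_\tau\le1/8$. For a nonnegative vector $k=(k_a)$, define
$$H_\tau(k)=\max\Big\{\sum_av_a:\ 0\le v_a\le k_a,\ \ \Big\|\sum_av_ax^*(a)\Big\|_\infty\le e_\tau\Big\}.$$
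This function is nonnegative and concave in $k$. We claim that
$$\mathbb E\Big[\big((1-6\gamma_\tau)\tau-H_\tau(k(\tau))\big)^+\Big]\le\frac{6\beta\tau}{\gamma}. \tag{5}$$

*The i.i.d. model.* Start from a fresh state with density $\pi_{\gamma_\tau}$. Apply the balancing rule with parameter $\gamma_\tau$ to the independent steps $x^*(a_1),\dots,x^*(a_\tau)$, with $\nu$ their common distribution. Call the outputs $w'_1,\dots,w'_\tau$. By Lemma 1, every state has density $\pi_{\gamma_\tau}$. Apply (4), and apply Fact 1 to the first and last states. Except with probability $3\beta/\gamma+2\sqrt2\beta\le6\beta/\gamma$,
$$\sum_jw'_j\ge(1-6\gamma_\tau)\tau,\qquad\Big\|\sum_jw'_jx^*(a_j)\Big\|_\infty\le4\sigma_{\gamma_\tau}\sqrt L=e_\tau .$$
On this event, the choice $v_a=\sum_{j:a_j=a}w'_j$ shows that the variable in (5) is zero. It is always at most $\tau$, so (5) follows.

*The random-order model.* We use Hoeffding's comparison [10]. Draw $\tau$ of the $M$ elements of the multiset with replacement. Extend the set of distinct elements drawn to a set $A$ of size $\tau$, uniformly at random. Then $A$ is a uniform $\tau$-subset. By symmetry, given $A$, each of its elements was drawn once in expectation. The variable in (5) is convex in $k$. By Jensen's inequality, its expectation without replacement is at most its expectation with replacement. So (5) holds in this model too.

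Apply Markov's inequality to (5), and take a union bound over at most $\gamma^{-2}$ checkpoints. With probability at least $1-6\beta/\gamma^4$, every checkpoint satisfies
$$H_\tau(k(\tau))\ge(1-7\gamma_\tau)\tau .$$

Assume this event and fix $t$. If $\kappa_t=0$, take $\theta=0$. Otherwise $t>64\gamma^2M$, so there is a checkpoint $\tau\le t$ with $\tau\ge t-\gamma^2M=(1-\gamma_t^2)t$. Since $\gamma_\tau\tau\le\gamma_tt$,
$$H_\tau(k(\tau))\ge(1-\gamma_t^2-7\gamma_t)\,t\ge\kappa_tt .$$
Scale down a maximizer $v$ until $\sum_av_a=\kappa_tt$. For each $a$ seen so far, set $\theta(a)=u_a^*v_a/k_a(t)\in[0,1]$. Then
$$\Big\|\sum_{j\le t}\theta(a_j)a_j-\frac{\kappa_tt}{m}y^*\Big\|_\infty=\Big\|\sum_av_ax^*(a)\Big\|_\infty\le e_\tau\le e_t .\qquad\square$$

The algorithm fades out through $\phi$ because the state at a random stopping time need not be Gaussian. Fading replaces that one state by an average of many.

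**LEMMA 4.** *With probability at least $1-6\beta/\gamma^4-6\beta/\gamma$, there is a vector $y$ with $D(y)\ge\mathrm{OPT}_m$, $y(0)\le B$, and*
$$\Big\|\sum_tf_ta_t-y\Big\|_\infty\le\frac{36RL}{\gamma}+1 .$$

PROOF. Put $\phi_t=\phi(P_{t-1})$. On the event of Lemma 2 we have $\phi_1=1$ and $\phi_{M+1}=0$. We work on this event and that of Lemma 3. Decompose
$$\sum_tf_ta_t=\sum_t\phi_t(G_t-G_{t-1})+\sum_t\phi_tw_t\Big(z_t-\frac{\kappa_t}{m}y_t\Big)+\frac1m\sum_t\phi_t(P_t-P_{t-1})\,y_t . \tag{6}$$

Summation by parts turns the first sum into $\bar G-G_0$, where $\bar G=\sum_{t=1}^M(\phi_t-\phi_{t+1})G_t$. These coefficients sum to 1. They lie in $[0,1/(2\gamma m)]$, because progress grows by at most 1 per item. By convexity,
$$\Psi(\bar G/\sigma_\gamma)\le\frac1{2\gamma m}\sum_{t=1}^M\Psi(G_t/\sigma_\gamma).$$
By Lemma 2, the right side has unconditional expectation at most $\sqrt2N/\gamma$. So it exceeds $e^L$ with probability at most $\sqrt2\beta/\gamma$. We also apply Fact 1 to $G_0$. Outside a further event of probability at most $3\beta/\gamma$, the first sum in (6) has maximum norm at most $4\sigma_\gamma\sqrt L=12RL/\gamma$.

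The second sum has maximum norm at most $\sum_te_t/t\le24RL/\gamma$, by Figure 1 and (3).

For the third, let $\Lambda=\sum_t\phi_t(P_t-P_{t-1})$. This is a left Riemann sum, with steps at most 1, for the nonincreasing function $\phi$ over its whole support. Hence $m\le\Lambda\le m+1$. The third term of (6) equals $(\Lambda/m)y$, where $y$ is a convex combination of the $y_t$. Since $y\in[0,m]^N$, this term is within 1 of $y$ in every coordinate. Finally $y(0)\le B$, and quasi-concavity gives $D(y)\ge\mathrm{OPT}_m$. □

It remains to round. We combine the binary rounding of Lovász, Spencer and Vesztergombi [15] with signing by three coupled Gaussian walks, which is due to Aden-Ali [1]. The proof is included for completeness.

**LEMMA 5.** *There is a randomized online procedure with the following guarantee. For any fixed items $a_1,\dots,a_M$ and fractions $f_t\in[0,1]$, it outputs $I_t\in\{0,1\}$ such that, with probability at least $1-\sqrt2\beta$,*
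$$\Big\|\sum_t(I_t-f_t)a_t\Big\|_\infty\le12R\sqrt L+1 .$$

PROOF. We first describe a *signer*. Let $\chi$ be the density of $\mathcal N(0,R^2I_N)$. The signer keeps three walks, each started from $\chi$. Given an item $a$, a walk at $Y$ moves to $Y\pm a$ with probabilities
$$r_\pm=\tfrac13\min\{1,\chi(Y\pm a)/\chi(Y)\},$$
and otherwise stays. This Metropolis step preserves $\chi$.

The two ratios $\chi(Y\pm a)/\chi(Y)$ have product at least $1/e$, so their sum exceeds 1. Hence $r_++r_-\ge1/3$. The pair $(r_+,r_-)$ therefore lies in the triangle with vertices $(\frac13,0)$, $(0,\frac13)$ and $(\frac13,\frac13)$.

We couple the three moves so that their sum is always $+a$ or $-a$. The triples of marginals that admit such a coupling form a convex set, so it suffices to treat triples of vertices. At a vertex, a walk has one or two available moves, each of probability $1/3$. Suppose $k$ of the walks have two.

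- If $k=0$, the walks never move together.
- If $k\in\{1,2\}$, choose one available move per walk, not all of the same sign. Make these three moves together with probability $k/6$.
- If $k=3$, use each of the patterns $(+,+,-)$ and $(-,-,+)$ with probability $1/4$.

In every case the joint moves have total probability $k/6$. The unused move probabilities sum to $(3+k)/3-k/2=1-k/6$. Assign them to outcomes in which just one walk moves. This gives the coupling.

The signer outputs the sign of the total move. For a fixed input sequence, its signed sum of items equals the sum of the three final positions minus the three initial ones. It is thus a sum of six vectors, each with density $\chi$.

Now round each $f_t$ down to a multiple of $2^{-J}$, where $J=\lceil\log_2M\rceil$. This costs at most 1 in total per coordinate. Keep independent signers numbered $1,\dots,J$. For $j=J,\dots,1$ in turn, check whether the current value of $f_t$ is an odd multiple of $2^{-j}$. If so, give $a_t$ to signer $j$ and change the value by $\pm2^{-j}$ according to its sign. The final value is $I_t\in\{0,1\}$.

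The input to signer $j$ is independent of its own randomness. So the error from these changes, divided by $6R$, is a combination of standard Gaussian vectors with fixed nonnegative coefficients of sum at most 1. By convexity, its expected $\Psi$-value is at most $\sqrt2N$. Fact 1 and Markov's inequality finish the proof. □

**PROOF OF THEOREM 3.** The sequence $(a_t,f_t)$ is independent of the randomness used in rounding, so Lemma 5 applies to it. Lemmas 4 and 5 fail with total probability at most
$$6\beta/\gamma^4+6\beta/\gamma+\sqrt2\beta\le7\beta/\gamma^4=\delta .$$
Otherwise $\|\sum_tI_ta_t-y\|_\infty\le\Delta_0$, where $\Delta_0=37RL/\gamma$.

Coordinate 0 gives $\sum_tI_t\le B+\Delta_0$. So at most $\Delta_0$ items with $I_t=1$ are declined for lack of budget, and each changes any coordinate by at most 1. Therefore $\|C-y\|_\infty\le2\Delta_0=O(\epsilon^{-1}\sqrt d\,L)$. □

## 5. HARD INSTANCES

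Both constructions use axes with two values each. Axis $i$ has features $(i,+)$ and $(i,-)$. Every item has exactly one of the two, as specified by a vector of signs. Suppose a selection $S$ has at most $2b$ items, whose sign vectors sum to $v$. Then feature $(i,\pm)$ is covered $(|S|\pm v_i)/2$ times, so
$$\text{minimum coverage}\ \le\ \frac{|S|-\|v\|_\infty}{2}\ \le\ b-\frac{\|v\|_\infty}{2}. \tag{7}$$
On the other hand, $b$ pairs of items with opposite sign vectors cover each of these features exactly $b$ times.

### 5.1 Slightly Longer Streams

The first construction has one further feature, $\star$, which forces the algorithm to accept almost all items that carry it. The imbalance that these items create near the end of the stream cannot be repaired in time.

**LEMMA 6.** *Let $K+1$ be a sufficiently large power of two. Let $s\ge1$ be an integer with $\epsilon s\le10^{-7}$. Some instance with $2K+3$ features, at most $K+2$ per item, and budget at most $10^6Ks^2$ has gap $s\sqrt K/20$ at length $M=\lceil(1+\epsilon)m\rceil$.*

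PROOF. Use $K+1$ axes, and let $h_0,\dots,h_K$ be the rows of a Hadamard matrix. Put
$$\ell=400s,\qquad m=16K\ell^2,\qquad b=2K\ell^2-\lceil Ks/5\rceil .$$
The budget is $2b$. There are three classes of items.

- *Starred items* have feature $\star$. Each sign vector $\pm h_k$, $1\le k\le K$, occurs with probability $\ell^2/m$.
- *Plain items* lack $\star$. Each sign vector $\pm h_k$, $1\le k\le K$, occurs with probability $20\ell/m$.
- *Fillers* lack $\star$. The sign vectors $\pm h_0$ share the remaining probability equally, so each has probability at least $3/8$.

The fractional solution that takes all starred items and completes the budget evenly with fillers has minimum coverage $b$. No solution does better, since the two features of an axis share the budget.

*Offline.* Let $X_k^\pm$ and $Q_k^\pm$ count the starred and plain copies of $\pm h_k$ among the first $m$ items. Pair starred items with opposite starred items where possible, and then with opposite plain items. The number of starred items that get paired is
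$$Z=\sum_{k=1}^K\Big(\min\{X_k^+,X_k^-+Q_k^-\}+\min\{X_k^-,X_k^++Q_k^+\}\Big).$$
For $V=X_k^+-X_k^--Q_k^-$, independence of the items gives
$$\mathbb Ee^{V/\ell}\le\exp\Big(\ell^2(e^{1/\ell}+e^{-1/\ell}-2)-20\ell(1-e^{-1/\ell})\Big)\le e^{-17}.$$
Hence $\mathbb E\max\{V,0\}\le\ell e^{-17}\le s/20$, and so
$$\mathbb EZ\ge2K\ell^2-Ks/10\ge b+Ks/10 .$$

Replacing one item changes $Z$ by at most 2. The Efron–Stein inequality gives $\operatorname{Var}Z=O(m)=O(Ks^2)$. By Chebyshev's inequality, with probability $1-O(1/K)$ we have $Z\ge b$ and at least $b$ fillers of each sign.

If at least $b$ pairs were formed, take $b$ of them; each contains a starred item. Otherwise take them all, and add opposite pairs of fillers until there are $b$ pairs. In both cases every feature is covered at least $b$ times.

*Online.* Call the last $16Ks^2$ items the *tail*. Let $q_k$ be the number of accepted copies of $h_k$ minus the number of accepted copies of $-h_k$. Let $q_k'$ be the same quantity just before the tail. Let $V_k$ be the corresponding signed count of all starred items in the tail, accepted or not.

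The vector $(V_k)$ is independent of $(q_k')$. Each $V_k$ is symmetric, with $\mathbb EV_k^2=2s^2$ and
$$\mathbb EV_k^4\le\mathbb EV_k^2+3(\mathbb EV_k^2)^2\le4(\mathbb EV_k^2)^2 .$$
By symmetry and Hölder's inequality, for every fixed $q_k'$,
$$\mathbb E|q_k'+V_k|\ge\mathbb E|V_k|\ge\frac{(\mathbb EV_k^2)^{3/2}}{(\mathbb EV_k^4)^{1/2}}\ge0.7s .$$

The tail contains $0.1Ks$ plain items in expectation. The whole stream contains $M/8\le2K\ell^2+0.032Ks+1$ starred items in expectation. These two counts have variance $O(Ks^2)$. By Efron–Stein, so does $\sum_k|q_k'+V_k|$ given $(q_k')$. Thus, with probability $1-O(1/K)$:

- $\sum_{k=1}^K|q_k'+V_k|\ge0.65Ks$;
- the tail has at most $0.15Ks$ plain items;
- the stream has at most $2K\ell^2+0.1Ks$ starred items.

Assume these events, and write the algorithm's minimum coverage as $b-\Gamma$, where $\Gamma\ge0$. Feature $\star$ is covered at least $b-\Gamma$ times. So the algorithm declines at most $0.3Ks+1+\Gamma$ starred items.

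The numbers $q_k$ and $q_k'+V_k$ differ only through declined starred items and accepted plain items in the tail. Hence
$$\sum_{k=1}^K|q_k|\ge0.2Ks-1-\Gamma .$$
By (7) and orthogonality,
$$2\Gamma\ge\Big\|\sum_{k=0}^Kq_kh_k\Big\|_\infty\ge\Big(\sum_{k=0}^Kq_k^2\Big)^{1/2}\ge\frac1{\sqrt K}\sum_{k=1}^K|q_k| .$$
Together these give $3\sqrt K\,\Gamma\ge0.2Ks-1\ge0.15Ks$, as required. □

### 5.2 Much Longer Streams

In the second construction, opposite pairs arise only as birthday coincidences. An offline selector can collect them. An online selector cannot tell which items will later find a partner.

**LEMMA 7.** *There is an absolute constant $c_1>0$ such that the following holds for all integers $\lambda\ge2$ and $20\le b\le c_1d/\ln\lambda$. Some instance with $d$ axes and budget $2b$ has gap $\sqrt b/6$ at length $\lambda m$.*

PROOF. Put $A=80\lambda$, $K=32A^2b$ and $m=64Ab$. We first find $u_1,\dots,u_K\in\{\pm1\}^d$ such that
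$$\Big\|\sum_kq_ku_k\Big\|_\infty\ge\tfrac12\|q\|_2\qquad\text{for all }q\in\mathbb Z^K\text{ with }\|q\|_1\le2b. \tag{8}$$
Choose the vectors independently and uniformly. For a fixed $q\ne0$, each coordinate of the sum reaches the bound in absolute value with probability at least $3/16$, by the Paley–Zygmund inequality. So $q$ violates (8) with probability at most $(13/16)^d$. There are at most $\binom{2K+2b}{2b}=\exp(O(b\ln\lambda))$ choices of $q$. For small enough $c_1$, a union bound gives the vectors.

By (8), the $2K$ vectors $\pm u_k$ are distinct. Let $p$ be uniform on them. The fractional optimum is $b$, by symmetry.

*Offline.* Split the first $m$ items into two halves. Let $Z$ count the indices $k$ for which $u_k$ appears in the first half and $-u_k$ in the second. A given vector appears in a given half with probability at least $1-e^{-1/(2A)}\ge1/(4A)$. Hence $\mathbb EZ\ge2b$.

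The appearances of two distinct vectors in one half are negatively correlated, since $1-2r\le(1-r)^2$ for $r=1/(2K)$. The halves are independent, so $\operatorname{Var}Z\le\mathbb EZ$. Thus $\Pr[Z<b]\le2/b\le1/10$. When $Z\ge b$, we take $b$ opposite pairs.

*Online.* Call an accepted item *lucky* if its opposite appears later in the stream. At the time of acceptance, this has conditional probability at most $\lambda m/(2K)=1/80$. The expected number of lucky items is therefore at most $b/40$. With probability at least $9/10$ there are at most $b/4$ of them.

Assume this event, and let $q_k$ be the signed count of accepted copies of $\pm u_k$. The earlier member of any opposite pair is lucky, so $\|q\|_1\ge|S|-b/2$.

If $|S|<b$, the minimum coverage is below $b/2\le b-\sqrt b/6$. Otherwise $\|q\|_2^2\ge\|q\|_1\ge b/2$. Then (7) and (8) bound the minimum coverage by $b-\frac14\sqrt{b/2}\le b-\sqrt b/6$. □

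### 5.3 Proofs of Theorems 1 and 2

Theorem 2 is Lemma 7 with $b=\lfloor c_1d/\ln\lambda\rfloor$.

For Theorem 1, suppose first that $\epsilon>10^{-7}$. Apply Lemma 7 with $\lambda=2$ and $b=\lfloor\min\{B_0/2,\,c_1d/\ln2\}\rfloor$. A gap at length $2m$ is also a gap at every shorter length.

Now suppose $\epsilon\le10^{-7}$. Let $K+1$ be the largest power of two with $K+2\le d$ and $10^6K\le B_0$. Let
$$s=\Big\lfloor\min\Big\{\frac{10^{-7}}{\epsilon},\sqrt{\frac{B_0}{10^6K}}\Big\}\Big\rfloor\ge1 .$$
Then $K=\Theta(\min\{d,B_0\})$, and so $s\sqrt K=\Omega(\min\{\sqrt{B_0},\sqrt d/\epsilon\})$. Lemma 6 gives the theorem. □

## 6. RELATED WORK

The selection problem and its linear relaxation come from [16]. Devanur, Jain, Sivan and Wilkens [6] treat max-min objectives in a general allocation framework. For equal targets, their algorithm has ratio $1-O(\xi)$ once the optimum is $\Omega(\xi^{-2}\log(n/\xi))$. Agrawal and Devanur [2] and Gupta and Molinaro [9] give related guarantees in random order. Kesselheim, Radke, Tönnis and Vöcking [11] do so for packing programs, and our planning step follows their idea of solving a program that includes the current item. All these bounds have square-root additive losses.

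Losses independent of the horizon are known for multi-secretary and packing problems with finitely many types [4, 19]. Those bounds need no extra items, but they depend on the probabilities of the types. Arlotto and Gurvich [4] show that such a dependence is necessary. The rare plain items in Lemma 6 play a role similar to their rare type.

Do, Atif, Lang and Usunier [7] come closest to our question. They study how many volunteers must be screened to fill a committee with prescribed proportions. Their greedy rule meets the quotas closely but may wait arbitrarily long. Their other rules have deviation bounds of square-root order, with a further dependence on the number of types when the distribution is unknown.

Giving an online algorithm more input than its benchmark is studied for prophet inequalities under the name competition complexity [5]. Sabato and Hess [17] show that exact emulation of an arbitrary offline selector can require a stream exponentially long in the budget.

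Our methods belong to online discrepancy theory. Discarding a small fraction of a sample is known to reduce its discrepancy sharply, for uniform points in a cube [8] and for two samples from a common distribution [13, 18]. The two-sample results use stationary chains that rely on symmetric signs. Online vector balancing, in which the algorithm chooses the signs, is treated in [1, 3, 12, 14]. The idea of keeping a Gaussian exactly stationary is due to Liu, Sah and Sawhney [14]. Lemma 1 achieves this for steps that have no symmetry and can only be shortened.

## 7. DISCUSSIONS

An $\epsilon$ fraction of extra items reduces the worst-case shortfall of online diverse selection from about $\sqrt B$ to about $\min\{\sqrt B,\sqrt d/\epsilon\}$. Equivalently, for $\Delta$ between $\sqrt d$ and $\sqrt B$, a shortfall of $\Delta$ costs an extra fraction $\sqrt d/\Delta$ of the stream, up to logarithmic factors.

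Sometimes no extra items are needed. Suppose that program (1) for the full length $M$ has an optimal solution with every $u_a\le1/(1+\epsilon)$, so that no kind of item is exhausted. Then $\mathrm{OPT}_m=\mathrm{OPT}_M$ for $m=M/(1+\epsilon)$. Section 4 uses only $(1+\epsilon)m\le M\le2m$, and not that $m$ is an integer. So Theorem 3 holds in this case against the optimum for the same stream.

The proof also never uses that features are binary. It applies unchanged to finitely supported distributions of coverage weights in $[0,1]$ whose squares sum to at most $d$ on each item. Since $D$ need not be monotone and may take the value $-\infty$, the theorem covers two-sided quotas and a bounded quality score. Each quota is then met to within $\Delta$.

Several questions remain. The upper and lower bounds differ by a logarithmic factor, and we do not know whether Theorem 2 is tight for large $\lambda$. Theorem 3 is a statement in probability: for equal targets, taking $\delta=1/B$ gives a bound in expectation, but introduces a factor $\log B$. Finally, our constants are large and the algorithm solves a program for every item. It would be useful to obtain the same guarantee from a rule as light as the threshold rule of [16].

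## 8. REFERENCES

[1] I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

[2] S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

[3] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

[4] A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 9(3), 2019.

[5] J. Brustle, J. Correa, P. Dütting, T. Ezra, M. Feldman, and V. Verdugo. The competition complexity of prophet inequalities. arXiv:2402.11084, 2024.

[6] N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *J. ACM*, 66(1), 2019.

[7] V. Do, J. Atif, J. Lang, and N. Usunier. Online selection of diverse committees. In *IJCAI*, 2021.

[8] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields*, 174:103–131, 2019.

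[9] A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. *Math. Oper. Res.*, 41(4), 2016.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[11] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. In *STOC*, 2014.

[12] J. Kulkarni, V. Reis, and T. Rothvoss. Optimal online discrepancy minimization. In *STOC*, 2024.

[13] Y. Lei. Tusnády's problem and online two-sample thinning. arXiv:2611.08455, 2026.

[14] Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. In *ITCS*, 2022.

[15] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7:151–160, 1986.

[16] D. Panigrahi, A. Das Sarma, G. Aggarwal, and A. Tomkins. Online selection of diverse results. In *WSDM*, pages 263–272, 2012.

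[17] S. Sabato and T. Hess. Interactive algorithms: from pool to stream. In *COLT*, 2016.

[18] G. Smirnov and R. Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932, 2025.
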